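# When Does Learning Break the Diamond Paradox?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We place risk-neutral workers who learn their reservation wages, as in Evans, Evans and McGough (2021), in an economy where firms post wages. Workers change labor markets only at separation shocks. Under rational expectations every firm pays the unemployment benefit: this is the Diamond paradox. Under constant-gain learning the paradox has a sharp boundary. Let productivity net of the benefit be lognormal with log-variance $s^2$, and let $\theta$ be the discount factor times the survival rate of a job. If $s^2<4\log(1/\theta)$, wages converge to the benefit from all initial beliefs and under every pattern of mobility. If $s^2\ge4\log(1/\theta)$, then for every gain there is a pattern of mobility under which optimism among an arbitrarily small share of workers leads to permanent wage dispersion across markets. With identical firms, fixing wages for a share $\varepsilon$ of workers raises the mean offer by $O(\varepsilon)$ under rational expectations. Under learning, the largest long-run effect over patterns of mobility is $\exp\{-(1+o(1))\sqrt{2\log(1/\theta)\log(1/\varepsilon)}\}$.

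JEL Classifications: D83; E24; J31; J64

Key Words: Search; Adaptive learning; Diamond paradox; Wage posting; Wage dispersion

## 1 Introduction

We ask whether learning by workers can sustain wage dispersion when firms choose wages. Evans, Evans and McGough (2021) (EEM) study a worker in the McCall (1970) model who keeps one number, the perceived value of search, and revises it as she observes wage offers. With a decreasing gain she learns to search optimally. With a constant gain, which suits a world of structural change, identical workers come to hold different reservation wages. EEM use simulations to argue that such differences can help with the wage dispersion puzzle of Hornstein, Krusell and Violante (2011). Their offer distribution is exogenous, and they leave general equilibrium to future work.

Closing the model raises the objection of Rothschild (1973): why would firms offer different wages? When identical rational workers search sequentially they do not. A worker who discounts the future accepts a little less than the best available wage, so the best-paying firms cut their offers, and wages unravel to the unemployment benefit (Diamond, 1971). Learning suggests a way out. Different wages produce different beliefs, and different beliefs may make it profitable to pay different wages. We determine when this loop can sustain itself.

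In our economy workers are risk neutral, share one benefit level and one learning rule, receive one offer at a time, and do not search on the job. A separation shock may move a worker to another labor market. Firms set wages optimally against their current applicants, whose beliefs they cannot observe. Under rational expectations (RE) the only stationary equilibrium is Diamond's. If there is a single market, learning leads to the same outcome.

Learning and mobility together can change the answer. Let $\beta$ be the discount factor and $\alpha$ the separation rate, and put

$$\theta=\beta(1-\alpha),\qquad a=\log(1/\theta).$$

Our central result is that the outcome depends on how the upper tail of net productivity compares with a lognormal of log-variance $4a$. If the tail is bounded by a lognormal of smaller log-variance, wages converge to the benefit for every gain, pattern of mobility and distribution of initial beliefs (Theorem 1). If it is at least as thick as the critical lognormal, then for every gain some pattern of mobility makes the Diamond outcome unstable and supports a continuum of dispersed steady states (Theorem 2). At EEM's monthly calibration the critical standard deviation is $0.37$.

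Two further results widen the scope of the mechanism. The Diamond outcome is unstable whenever log productivity follows a stationary, reflected, nearest-neighbor random walk whose steps exceed a small bound (Theorem 3). With identical firms it is stable but very fragile, and we find the exact logarithmic rate at which learning can amplify a small sector with fixed wages (Theorem 4).

The standard resolutions of the paradox change its premises. Albrecht and Axell (1984) give workers different values of leisure, Burdett and Judd (1983) allow simultaneous offers, Burdett and Mortensen (1998) allow search on the job, and Menzio and Trachter (2014) introduce a large seller. Our firms face the trade-off of Albrecht and Axell, but the heterogeneity of their applicants is generated by wages themselves.

Learning has also been studied in equilibrium search. Diamond's original argument concerned an adjustment process, and our single-market result is in its spirit. Hopkins and Seymour (2002) find that when both sellers and consumers learn, Diamond's outcome is the only stable equilibrium of their model. Rauh (1997) obtains dispersion from heterogeneous, boundedly rational beliefs in temporary equilibrium. Bénabou and Gertner (1993) study Bayesian inference about sellers' costs, and Gonzalez and Shi (2010) study learning about one's own ability under directed search. To our knowledge, neither the tail threshold nor the amplification rate appears in this literature.

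Our constructions borrow two ideas. One is contagion through overlapping groups, as in Rubinstein (1989) and Kajii and Morris (1997). The other is that the composition of a market can be arranged to support a chosen monopoly price, as in Bergemann, Brooks and Morris (2015).

Section 2 describes the economy. Section 3 introduces learning and gives the convergence results. Section 4 constructs dispersed outcomes, Section 5 treats identical firms, and Section 6 concludes. Proofs are in the appendices.

## 2 The Model and the Rational Benchmark

Time is discrete and there is a unit mass of infinitely-lived, risk-neutral workers. The unemployed receive a benefit $b$. We measure wages and output net of $b$: a job with *productivity* $p$ and *premium* $w$ produces $b+p$ and pays $b+w$ each period.

There are countably many markets. Market $k$ holds a share $\pi_k>0$ of workers, and its firms have productivity distribution $H_k$ on $(0,\infty)$. The aggregate distribution is $H=\sum_k\pi_kH_k$.

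Each worker has a state $z$, drawn from a countable set, that determines her market. At the end of each period she receives a shock with probability $\alpha$. The shock destroys her job, if she has one, and redraws her state from a Markov kernel $\Gamma(z,\cdot)$. Otherwise her state is unchanged. Markets may be read as the islands of Lucas and Prescott (1974), or as skill levels that change at layoffs, as in Ljungqvist and Sargent (1998). We call the markets, their productivity distributions and the state process an *environment*.

A worker who starts a period without a job is a *searcher*. She meets one firm from her market, which offers a premium $w\in[0,p]$ knowing only the market and its own $p$. A worker with a job is offered her current premium again. In either case she accepts if the offer is at least her *reservation premium* $R$, and is otherwise unemployed for the period.

**Assumption A:**

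1. $0<\alpha<1$ and $0<\beta<1$.
2. $H$ has a finite mean.
3. The process of states and shocks is stationary and defined at all integer dates. A worker who receives a shock searches in the next period.
4. Given the current state, new draws are independent of each other and of the past. Population shares equal probabilities.

Assumption A is maintained throughout. Let $G_{k,t}$ be the distribution function of $R$ among searchers in market $k$ at date $t$. A firm in that market solves

$$\max_{0\le w\le p}\ (p-w)\,G_{k,t}(w). \tag{1}$$

The maximum is attained because $G_{k,t}$ is nondecreasing and right-continuous. Ties may be resolved in any measurable way. The objective is proportional to the present value of the offer when a hire is expected to stay until her next shock. Section 4.4 considers firms that also forecast quits.

**Proposition 1.** ***(Diamond paradox)*** *In every environment, all offers in a stationary RE equilibrium have premium zero.*

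A rational worker knows that accepting a job does not affect where the next shock will take her. Her reservation premium therefore depends only on her present market, and Diamond's argument applies to each market separately.

## 3 Boundedly Optimal Workers and Wage-posting Firms

### 3.1 Value-function learning

Workers follow EEM's rule with one observation per period. A worker who perceives the value of search to be $Q$ values a gross wage $y$ at

$$V(y,Q)=\max\left\{b+\beta Q,\ \frac{y+\alpha\beta Q}{1-\theta}\right\}.$$

Each period, whether employed or not, she sees a *quote* $W_t$. This is an independent draw from the premia currently offered in her market. She then sets

$$Q_{t+1}=Q_t+\gamma\big(V(b+W_t,Q_t)-Q_t\big),$$

where $\gamma\in(0,1]$ is the gain. She does not reset $Q$ when her market changes. Such changes are the structural breaks that a constant gain is meant to track.

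Her reservation premium is $R=\theta((1-\beta)Q-b)$, and $V(b+W,Q)=b+\beta Q+(W-R)^+/(1-\theta)$. Substitution gives

$$R_{t+1}=\Phi(R_t,W_t)\equiv(1-g)R_t+g\theta\max\{R_t,W_t\}, \tag{2}$$

where

$$\eta=\gamma(1-\beta),\qquad g=\frac{\eta}{1-\theta}\in(0,1).$$

The map $\Phi$ is nondecreasing in both arguments, and is Lipschitz in $R$ with constant $1-g+g\theta=1-\eta$.

### 3.2 Paths and stability

A *path* starts from any assignment of jobs and of beliefs $R_0\in[0,\infty)$, and evolves recursively by (1) and (2). The restriction $R_0\ge0$ says that nobody values search below drawing the benefit forever. A *steady state* is a path on which offer rules and the joint distribution of states, beliefs and jobs are constant. Expectations are taken over the population, so $EW_t$ is the mean premium on offer, with markets weighted by their size.

The *Diamond steady state* has $R_t=W_t=0$. We call it:

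- *globally stable* if, on every path, $EW_t\to0$ and $R_t\to0$ in probability;
- *unstable* if there is $\delta>0$ such that, for every $\varepsilon>0$, some change in date-0 beliefs with $P(R_0>0)<\varepsilon$ and $ER_0<\varepsilon$ gives $\liminf EW_t\ge\delta$ on every ensuing path.

The perturbation is small in share and in mean. It need not be small for each affected worker.

### 3.3 Learning the Diamond wage

We start with the stationary setting of EEM, in which a worker never changes market.

**Proposition 2.** ***(One market)*** *If there is a single market, the Diamond steady state is globally stable.*

With several markets we need to classify tails. We say that $H$ is:

- *thin* if $P(p>y)\le P(Z>y)$ for all large $y$, for some lognormal $Z$ with $\operatorname{Var}\log Z<4a$;
- *thick* if $P(p>y)\ge P(Z>y)$ for all large $y$, for some lognormal $Z$ with $\operatorname{Var}\log Z=4a$.

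Bounded and exponential tails are thin, and Pareto tails are thick. A lognormal with log-variance $s^2$ is thin if $s^2<4a$ and thick otherwise.

**Theorem 1.** ***(Global unraveling)*** *If $H$ is thin, the Diamond steady state is globally stable in every environment and for every gain.*

Diamond's argument starts from the highest wage, and here there may be none. We replace it with an inequality between consecutive moments of the offer distribution. A firm pays a high premium only if enough applicants demand it, while discounting shrinks the $n$th moment of those demands by a factor of order $\theta^n$. If wages did not collapse, their moments would have to grow faster than those of productivity.

Proposition 2 and Theorem 1 also hold for any deterministic gains $\gamma_t\in(0,1]$ with $\sum\gamma_t=\infty$.

## 4 Structural Change and Self-sustaining Dispersion

### 4.1 Preliminaries

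A *ladder* consists of markets $k=0,1,2,\dots$ linked as follows. Put

$$m_k=\min\{\pi_k,\pi_{k+1}\},\qquad \mu=\min\{\alpha,g\}.$$

A mass $m_k$ of workers, the *movers of type $k$*, alternate between markets $k$ and $k+1$. They switch with probability $\mu/\alpha$ at each shock, and half of them are in each market. All other workers are *stayers* who never change market. Firms do not observe types. The environment may also contain one closed market outside the ladder, which we leave at the Diamond outcome.

The fraction of market $k$'s workers who have just arrived from market $k+1$ is

$$f_k=\frac{\mu m_k}{2\pi_k}.$$

Let $p_k>0$ be a lower bound on productivity in market $k$. For $c>0$ consider the premia

$$w_k=c\,\theta^{-k}.$$

A worker who keeps seeing the quote $w_{k+1}$ learns the reservation premium $\theta w_{k+1}=w_k$. When she moves down, she brings with her a demand close to the premium proposed for her new market.

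### 4.2 Steady states and transition dynamics

**Proposition 3.** ***(Dispersed steady states)*** *Suppose that on a ladder*

$$\alpha(1-\theta^2)\,w_k\le f_k\,(p_k-w_k)\quad\text{for all }k. \tag{3}$$

*Then there is a steady state in which every firm in market $k$ offers $w_k$, every offer is accepted, and nobody quits.*

Under a stronger condition these wages emerge from almost nothing.

**Proposition 4.** ***(Contagion)*** *Suppose that on a ladder*

$$3w_k\le f_k\,p_k\quad\text{for all }k. \tag{4}$$

*Fix any $K$. Start from the Diamond steady state and set $R_0=w_k$ for movers of each type $k\ge K$. Then on every path, in every market $k$, the lowest and highest offers converge to $w_k$.*

Condition (4) implies (3). The limit does not depend on $K$, so making the initial optimists rarer does not reduce their long-run effect.

### 4.3 The threshold

The next theorem is the converse to Theorem 1.

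**Theorem 2.** ***(Failure of the paradox)*** *Let $H$ be thick and fix any gain. There is an environment with aggregate distribution $H$, whose ladder holds a share of workers as close to one as desired, in which (4) holds for all sufficiently small $c$. This environment has a continuum of dispersed steady states, and its Diamond steady state is unstable.*

**Corollary 1.** *Let $H$ be lognormal with log-variance $s^2$, and fix any gain. The Diamond steady state is globally stable in all environments with aggregate distribution $H$ if and only if*

$$s^2<4\log\frac1{\beta(1-\alpha)}.$$

To see where the constant comes from, space the markets $h$ standard deviations of log productivity apart. From one market to the next, productivity grows by the factor $e^{sh}$, the share of arrivals from above falls by $e^{-h^2}$, and the premium must grow by $e^{a}$. Firms keep catering to arrivals if $sh-h^2\ge a$. The left side is largest at $h=s/2$, where it equals $s^2/4$. Theorem 1 shows that no other arrangement of markets does better.

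The premia can be large. At EEM's values $\beta=0.996$, $\alpha=0.03$ and $\gamma=0.05$, we have $a\approx0.0345$ and $2\sqrt a\approx0.37$. Condition (3) then holds whenever

$$0<\frac{w_k}{p_k-w_k}\le1.475\,\min\left\{1,\frac{\pi_{k+1}}{\pi_k}\right\}. \tag{5}$$

Take $s=0.5$ and $h=1/12$, start the ladder three standard deviations below the mean, and set $w_0=p_0/2$. Then $w_k/p_k=\frac12e^{-(1/24-a)k}\le\frac12e^{-k/144}$, while $\pi_{k+1}/\pi_k\ge e^{-k/144}$ by (12) below. So (5) holds. In this steady state the median firm pays out about 39% of its net productivity. Under RE it would pay nothing.

Theorem 2 chooses the pattern of mobility. We next take a standard one as given: the proportional growth process of Champernowne (1953), which generates a Pareto tail. Here all workers have the same law of motion and there are no hidden types.

**Theorem 3.** ***(Random-walk productivity)*** *Let the states be the markets $k=0,1,2,\dots$. Suppose a shock moves a worker up one market with probability $u$ and, if $k\ge1$, down one with probability $d$, and otherwise leaves her in place. Assume $0<u<d$ and $u+d\le1$. Suppose productivity in market $k$ is at least $p_0\rho^k$, where $p_0>0$ and $\rho>1/(1-\eta)$. Then the Diamond steady state is unstable.*

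*Specifically, let $L_k=c(1-\eta)^{-k}$ with $c>0$ sufficiently small. For any $K$, set $R_0=L_k$ in markets $k\ge K$ and $R_0=0$ elsewhere. Then on every path, all offers in each market $k$ lie in $[L_k/2,L_k]$ from some date on.*

At EEM's values the restriction on $\rho$ is that productivity steps exceed about 0.02%. The theorem is qualitative, since the admissible $c$ may be very small.

### 4.4 Forward-looking firms and rational workers

The threshold does not depend on firms ignoring quits.

**Proposition 5.** ***(Forward-looking firms)*** *Suppose firms maximize expected profits discounted by $\beta$, with correct forecasts of quits. Theorem 1 holds on every resulting equilibrium path, and the steady states of Proposition 3 remain steady states.*

The same number also governs rational workers who have private information about their prospects. Consider a *private-access* variant of the model. There are countably many permanent, privately known worker types. Each period a worker's market is drawn independently from a lottery that depends on her type, with no effect on an existing job.

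**Proposition 6.** ***(Private access)*** *In the private-access variant, if $H$ is thin then every stationary RE equilibrium has premium zero. If $H$ is lognormal with $s^2>4a$, then some specification of markets and types has a stationary RE equilibrium with dispersed wages.*

In Proposition 6 workers in the same market really do have different returns to waiting. In our main model they do not, and learning supplies the private information in the form of memories of other markets.

## 5 Application: fragility with identical firms

Theorems 2 and 3 use unbounded productivity. The mechanism also matters when productivity is bounded. Let $p=1$ for every firm, so that the Diamond steady state is globally stable by Theorem 1.

Call a market *anchored* if its offers are drawn from a fixed distribution on $[0,1]$, set for example by a public pay scale. Suppose anchored markets hold at most a share $\varepsilon$ of workers. Under RE the proof of Proposition 1 applies to every other market, so the mean premium is at most $\varepsilon$.

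Under learning, let $\Omega(\varepsilon)$ be the supremum of $\limsup_tEW_t$ over all such environments and all their paths.

**Theorem 4.** ***(Sharp rate of amplification)*** *For fixed $\alpha$, $\beta$ and $\gamma$, as $\varepsilon\to0$,*

$$\log\Omega(\varepsilon)=-(1+o(1))\sqrt{2a\log(1/\varepsilon)}.$$

*This rate is attained on finite ladders, starting from $R_0=0$, by the limiting premium of the lowest-paying market.*

Thus $\Omega(\varepsilon)$ vanishes more slowly than every positive power of $\varepsilon$.

For a numerical illustration, take EEM's parameter values and markets $0,\dots,13$ with $\pi_{k+1}/\pi_k=0.34$. Anchor the top market at $w_{13}=1/3$. Condition (5) holds in every other market, so the proof of Proposition 3 gives a steady state. The anchored market holds fewer than one worker in a million. Yet every job in the economy pays at least $\theta^{13}/3>21\%$ of its net output.

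## 6 Conclusions

Once firms choose wages, value-function learning in a single market leads to the Diamond wage. Mobility between markets leaves that outcome intact under rational expectations. Learning and mobility together can overturn it, and for lognormal productivity they can do so exactly when the log-variance is at least $4\log(1/\theta)$. Below the threshold the paradox survives, but a tiny sector with fixed wages can raise pay throughout the economy.

The results rely on risk neutrality and on a known separation rate, whereas EEM's calibrated exercise has risk-averse workers who also estimate that rate. The dispersion we construct is across markets, and we have not shown that it matches measured residual inequality. Finding the stability boundary for an estimated mobility process is a natural next step.

## Appendix A: Proofs of results in Sections 2 and 3

**Proof of Proposition 1.** Measure values net of $b/(1-\beta)$. They are finite because $Ep<\infty$. In state $z$, let $Q$ be the value of searching, $U$ the value of rejecting an offer, and $D=\alpha\beta\sum_{z'}\Gamma(z,z')Q(z')$. Keeping a job with premium $w$ is worth $(w+D)/(1-\theta)$. Hence

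$$U=\theta Q+D=\frac{R+D}{1-\theta},\qquad Q=U+\frac{E[(W-R)^+\mid z]}{1-\theta}.$$

Eliminating $U$ and $Q$ gives $(1-\theta)R=\theta E[(W-R)^+\mid z]$. This equation has a unique solution, which is nonnegative and depends only on the market. Against a common $R$ no firm offers more than $R$. So the right side vanishes, and $R$ and all offers are zero. ■

We use two lemmas. The first describes optimal offers.

**Lemma A.1.** *Let $w$ maximize $(p-w)G(w)$ on $[0,p]$.*

*(i) For all $v\ge0$, $\ 1-G(v)\ge(w-v)^+/p$.*

*(ii) If $L\ge0$ and $G(L)=1$, then $w\le L$. If also $L<p$, then*

$$1-G(w)\le\frac{L-w}{p-w}\le\frac Lp.$$

**Proof.** For $v<w$, optimality gives $(p-v)G(v)\le p-w$. So $1-G(v)\ge(w-v)/(p-v)$, which implies (i). In (ii) the case $L\ge p$ is trivial. If $L<p$, the offer $L$ earns $p-L$ and higher offers earn less. Rearranging $(p-w)G(w)\ge p-L$ gives the bound. ■

Write $\overline E X_t=\limsup_tEX_t$. Let $p_t$ be the productivity of the firm behind the quote $W_t$. Then $p_t\sim H$ and $W_t\le p_t$.

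**Lemma A.2.** *Let $\psi$ be convex and nondecreasing on $[0,\infty)$, with $\psi(0)=0$ and $E\psi(p)<\infty$. Put $\Psi(w)=\int_0^w\psi$. On every path, and for every $M<\infty$,*

$$\overline E\,\psi(\min\{R_t,M\})\le\frac{\overline E\,\psi(\theta W_t)}{1-\theta}, \tag{6}$$

$$\overline E\left[\frac{\Psi(W_t)}{p_t}\right]\le\frac{\overline E\,\psi(\theta W_t)}{\alpha(1-\theta)}. \tag{7}$$

*With anchored markets, (6) still holds, and (7) holds with its left side restricted to quotes from the other markets.*

**Proof.** Let $\tilde R_t$ follow (2) with the same quotes and $\tilde R_0=0$. By convexity,

$$\psi(\theta\max\{r,w\})\le\psi(\theta r)+\psi(\theta w)\le\theta\psi(r)+\psi(\theta w).$$

Applying convexity again in (2),

$$E\psi(\tilde R_{t+1})\le(1-\eta)E\psi(\tilde R_t)+\eta\,\frac{E\psi(\theta W_t)}{1-\theta}.$$

So $\overline E\psi(\tilde R_t)\le\overline E\psi(\theta W_t)/(1-\theta)$. Also $0\le R_t-\tilde R_t\le(1-\eta)^tR_0\to0$. Since $\psi(\min\{\cdot,M\})$ is bounded and uniformly continuous, (6) follows. The same steps apply to varying gains with $\sum\gamma_t=\infty$, because then $\prod(1-\eta_t)=0$.

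Searchers are at least a fraction $\alpha$ of each market. Lemma A.1(i) therefore gives

$$P(R_t>v)\ge\alpha\sum_k\pi_k\big(1-G_{k,t}(v)\big)\ge\alpha E\left[\frac{(W_t-v)^+}{p_t}\right]. \tag{8}$$

Multiply by $\psi'(v)$ and integrate over $[0,M]$. We have $\int_0^\infty\psi'(v)(w-v)^+dv=\Psi(w)$ and $(W_t-v)^+/p_t\le\mathbf 1\{p_t>v\}$. Hence

$$E\left[\frac{\Psi(W_t)}{p_t}\right]\le\frac1\alpha E\psi(\min\{R_t,M\})+\int_M^\infty\psi'(v)P(p>v)\,dv.$$

Take the upper limit in $t$, apply (6), and let $M\to\infty$. This gives (7). Optimality of offers was used only in the last step of (8), which proves the final claim. ■

By (6) with $\psi(r)=r$, if $EW_t\to0$ then $R_t\to0$ in probability. So global stability follows from $EW_t\to0$. Below we write

$$T(v)=\overline E(W_t-v)^+.$$

**Proof of Proposition 2.** With one market, Lemma A.1(i) gives $(W_t-v)^+\le p_tP(R_t>v)/\alpha$. Therefore

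$$T(v)\le\frac{Ep}{\alpha}\limsup_tP(R_t>v).$$

Fix $v>0$ and put $\vartheta=\sqrt\theta$. Apply (6) with $\psi(r)=(r-\vartheta v)^+$ and $M=v$:

$$(1-\vartheta)\,v\,\limsup_tP(R_t>v)\le\frac{\theta}{1-\theta}\,T(v/\vartheta).$$

Thus $T(v)\le(C/v)\,T(v/\vartheta)$ for a constant $C$ independent of $v$. Since $T\le Ep$, iteration gives

$$T(v)\le(C/v)^n\,\vartheta^{n(n-1)/2}\,Ep\to0.$$

Hence $\overline EW_t\le v+T(v)=v$ for every $v>0$. ■

**Proof of Theorem 1.** Write $\|X\|_r=(EX^r)^{1/r}$. Since $H$ is thin, there are $\bar y$ and a lognormal $Z$ with log-variance $s^2<4a$ such that $Ep^r\le\bar y^r+EZ^r$ for all $r>0$. So for some $C$,

$$\|p\|_r\le Ce^{s^2r/2}\quad\text{for all }r\ge\tfrac12. \tag{9}$$

Let $A_n=\limsup_t\|W_t\|_n$, so that $A_1\le A_n\le\|p\|_n$. Inequality (7) with $\psi(r)=r^n$ reads

$$\overline E\left[\frac{W_t^{n+1}}{p_t}\right]\le\frac{(n+1)\,\theta^n}{\alpha(1-\theta)}\,A_n^n.$$

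For $n\ge2$, write

$$W_t^{n-1}=\left(W_t^{n+1}/p_t\right)^{\frac{n-1}{n+1}}\,p_t^{\frac{n-1}{n+1}}.$$

Hölder's inequality with exponents $\frac{n+1}{n-1}$ and $\frac{n+1}2$ gives

$$\|W_t\|_{n-1}^{\,n+1}\le E\left[\frac{W_t^{n+1}}{p_t}\right]\|p\|_{(n-1)/2}.$$

Combining these bounds with (9), there is a constant $C'$ such that

$$A_{n-1}^{\,n+1}\le C'(n+1)\,e^{-(a-s^2/4)n}\,A_n^{\,n}\quad\text{for all }n\ge2. \tag{10}$$

Suppose $A_1>0$, and put $y_n=(\log A_n)/(n+1)$. Take logarithms in (10) and divide by $n(n+1)$:

$$y_n-y_{n-1}\ge\frac{a-s^2/4}{n+1}-\frac{\log\big(C'(n+1)\big)}{n(n+1)}.$$

The first term on the right sums to $+\infty$ and the second is summable, so $y_n\to\infty$. But (9) gives $y_n\le(\log C+s^2n/2)/(n+1)$, which is bounded. Hence $A_1=0$. ■

## Appendix B: Proofs of results in Section 4

Call a worker an *arrival* in market $k$ at date $t$ if she was in market $k+1$ at date $t-1$. Every arrival is a searcher. On a ladder, let $N\ge1$ be the length of the stay she has just completed, which may have begun before date 0. A mover's market is a symmetric two-state chain with switching probability $\mu$. So among arrivals, $P(N\ge j)=(1-\mu)^{j-1}$. It follows that

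$$P\big((1-g)^N<\delta\big)\ge\delta\quad\text{for }0<\delta\le1. \tag{11}$$

Indeed, if $j\ge1$ is the least integer with $(1-g)^j<\delta$, the probability equals $(1-\mu)^{j-1}\ge(1-g)^{j-1}\ge\delta$.

**Proof of Proposition 3.** Let the quote in market $k$ be $w_k$ at all dates. Define $R_t$ by iterating (2) from the remote past. Each worker's quotes are bounded and $\Phi$ is a contraction in $R$, so this defines a stationary process.

Since $\Phi$ is monotone and $\Phi(\theta w,w)=\theta w$, a stayer in market $k$ has $R=\theta w_k$. A mover of type $k$ has $R\in[\theta w_k,\theta w_{k+1}]=[\theta w_k,w_k]$. So everyone in market $k$ has $R\in[\theta^2w_k,w_k]$. All offers are accepted. Nobody quits, because a job ends before its holder changes market. The searchers are therefore exactly the workers who have just received a shock, and arrivals are a fraction $f_k/\alpha$ of them.

It remains to show that $w_k$ solves (1) for each $p\ge p_k$. By (3) it earns $p-w_k>0$. Higher offers earn less, and offers below $\theta^2w_k$ earn nothing. For $v\in[\theta^2w_k,w_k)$, put

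$$\delta=\frac{w_k-v}{(1-\theta^2)w_k}\in(0,1].$$

Each period in market $k+1$ multiplies a type-$k$ mover's gap $w_k-R$ by $1-g$. An arrival thus has $w_k-R\le(1-g)^N(1-\theta^2)w_k$, and she rejects $v$ if $(1-g)^N<\delta$. By (11) and (3),

$$1-G_k(v)\ge\frac{f_k\delta}{\alpha}\ge\frac{w_k-v}{p_k-w_k}\ge\frac{w_k-v}{p-v}.$$

This says that $(p-v)G_k(v)\le p-w_k$. ■

**Proof of Proposition 4.** We proceed in four steps.

*Step 1: upper bounds.* We claim that movers of type $k$ and stayers in market $k$ always have $R_t\le w_k$. This holds at date 0. If it holds at date $t$, everyone in market $k$ has $R_t\le w_k$, so offers there are at most $w_k$ by Lemma A.1(ii). The workers in question then see quotes of at most $w_{k+1}$. Since $\Phi(w_k,w_{k+1})=w_k$, the claim holds at $t+1$.

*Step 2: from beliefs to offers.* Suppose that for some $\zeta\ge0$, all arrivals in market $k$ at date $t$ have

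$$R_t\ge\big(1-\zeta-(1-g)^N\big)w_k.$$

We show that any optimal offer $(1-\delta)w_k$ has $\delta\le2\zeta$. We may assume $\delta>\zeta$. Arrivals with $(1-g)^N<\delta-\zeta$ reject the offer. By (11) they are at least a fraction $f_k(\delta-\zeta)$ of the market's workers, and hence of its searchers. Condition (4) gives $f_k(p_k-w_k)\ge2w_k$. By Lemma A.1(ii),

$$f_k(\delta-\zeta)\le\frac{\delta w_k}{p_k-w_k}\le\frac{f_k\delta}2,$$

so $\delta\le2\zeta$.

*Step 3: markets $k\ge K$.* We show by induction on $t$ that all offers in these markets equal $w_k$. Suppose this is true at all dates from 0 to $t-1$, and consider an arrival in market $k\ge K$ at date $t$. If $N\ge t$, she began with $R_0=w_k$ and has seen only the quote $w_{k+1}$, so $R_t=w_k$. If $N<t$, the inequality $\Phi(R,W)\ge(1-g)R+g\theta W$ gives $R_t\ge(1-(1-g)^N)w_k$. Step 2 with $\zeta=0$ completes the induction.

*Step 4: markets $k<K$.* Suppose the lowest offer in market $k+1$ converges to $w_{k+1}$. Given $\zeta\in(0,1)$, it is at least $(1-\zeta)w_{k+1}$ from some date $t_0$ on. Arrivals in market $k$ at dates $t\ge t_0$ then have

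$$\frac{R_t}{w_k}\ge(1-\zeta)\left(1-(1-g)^{\min\{N,\,t-t_0\}}\right)\ge1-\zeta-(1-g)^{t-t_0}-(1-g)^N.$$

By Step 2, offers in market $k$ are at least $(1-2\zeta-2(1-g)^{t-t_0})w_k$. Since $\zeta$ is arbitrary, the lowest offer converges to $w_k$. Downward induction on $k$ and Step 1 finish the proof. ■

**Proof of Theorem 2.** Write $p=q(\xi)$, where $\xi$ is standard normal and $q$ is the quantile function of $H$ composed with the normal distribution function. Then $q$ is positive and nondecreasing. Fix $\xi_0\in\mathbb R$ and $h>0$.

Let market $k$ correspond to the event $\xi_0+kh\le\xi<\xi_0+(k+1)h$. Its share $\pi_k$ is the probability of this event, $H_k$ is the conditional law of $q(\xi)$, and $p_k=q(\xi_0+kh)$. The event $\xi<\xi_0$ forms the closed market, whose share can be made as small as desired. The aggregate distribution is $H$.

The ratio of the normal density at $\xi+h$ to that at $\xi$ is $e^{-h\xi-h^2/2}$. Hence

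$$\frac{\pi_{k+1}}{\pi_k}\ge\exp\left(-h\xi_0-\tfrac32h^2-kh^2\right). \tag{12}$$

Now take $h=\sqrt a$. By (12), $f_k\ge c_1e^{-ak}$ for some $c_1>0$.

Since $H$ is thick, its sufficiently high quantiles are at least those of a lognormal with log-standard deviation $2\sqrt a$. So for some $c_2>0$, we have $p_k\ge c_2e^{2\sqrt a\,hk}=c_2e^{2ak}$ for all $k$. Thus $f_kp_k\ge c_1c_2e^{ak}$. As $w_k=ce^{ak}$, condition (4) holds whenever $c\le c_1c_2/3$.

Each such $c$ gives a steady state by Proposition 3. The perturbation in Proposition 4 satisfies

$$P(R_0>0)\le\sum_{k\ge K}\pi_k,\qquad ER_0\le\sum_{k\ge K}\pi_kp_k.$$

Both bounds vanish as $K\to\infty$, because $Ep<\infty$. For every $K$, however, $\liminf EW_t\ge\pi_0c$. ■

Corollary 1 follows from Theorems 1 and 2.

**Proof of Theorem 3.** Put $\kappa=(1-g)/(1-\eta)\in(0,1)$, so that $1-\kappa=g\theta/(1-\eta)$. Let $n_k$ be the least positive integer with $\kappa^{n_k}\le\frac14(k+1)^{-2}$, and set

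$$\zeta_k=\sum_{j\ge k}\kappa^{n_j}<\tfrac12.$$

Since $n_k=O(\log(k+2))$ and $\rho(1-\eta)>1$, for all sufficiently small $c$ we have

$$\frac{L_k}{p_0\rho^k}<(\alpha u)^{n_k}\quad\text{for all }k. \tag{13}$$

First, every worker in market $k$ always has $R_t\le L_k$. This holds at date 0. If it holds at $t$, offers in market $k$ are at most $L_k$ by Lemma A.1(ii). So $R_{t+1}\le\Phi(L_k,L_k)=(1-\eta)L_k$, and a worker falls by at most one market.

Next put $t_k=0$ for $k\ge K$, and $t_k=t_{k+1}+n_k$ for $k<K$. We show by induction on $t$, for all $k$ at once, that offers in market $k$ are at least $(1-\zeta_k)L_k$ whenever $t\ge t_k$.

Consider the workers in market $k$ at date $t\ge t_k$ who moved down at each of the last $n_k$ transitions. They are all searching. Since $\pi_j$ is proportional to $(u/d)^j$, they make up a fraction

$$\frac{\pi_{k+n_k}(\alpha d)^{n_k}}{\pi_k}=(\alpha u)^{n_k}$$

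of the market. Such a worker was in market $k+j$ at date $t-j$, for $1\le j\le n_k$. Whenever $t-j\ge0$ we have $t-j\ge t_{k+j}$, so by the induction hypothesis her quote was at least $(1-\zeta_{k+1})L_{k+j}$.

Define her relative gap as $y=1-R/L_i$ when she is in market $i$. From $\Phi(R,W)\ge(1-g)R+g\theta W$ and $L_{i-1}=(1-\eta)L_i$, each of these steps takes $y$ to at most $\kappa y+(1-\kappa)\zeta_{k+1}$. If $t\ge n_k$, she takes $n_k$ such steps starting from $y\le1$. If $t<n_k$, then $k\ge K$ and she had $y=0$ at date 0. In both cases her gap at date $t$ is at most $\kappa^{n_k}+\zeta_{k+1}=\zeta_k$.

An offer below $(1-\zeta_k)L_k$ is therefore rejected by at least a fraction $(\alpha u)^{n_k}$ of searchers. By (13) and Lemma A.1(ii), it is not optimal. This completes the induction.

Finally, $P(R_0>0)=\sum_{k\ge K}\pi_k$ and $ER_0\le\sum_{k\ge K}\pi_kp_0\rho^k$ vanish as $K\to\infty$, while $\liminf EW_t\ge c/2$. ■

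**Proof of Proposition 5.** The present value of an offer $w$ is $(p-w)\tilde G_{k,t}(w)/(1-\theta)$, where

$$\tilde G_{k,t}(w)=(1-\theta)\sum_{j\ge0}\theta^jP_j\big(R_t,\dots,R_{t+j}\le w\big).$$

Here $P_j$ conditions on searching in market $k$ at date $t$ and on receiving no shock in periods $t,\dots,t+j-1$. Since $\tilde G_{k,t}$ is a distribution function, Lemma A.1 applies to it. Later shocks do not affect earlier beliefs, so a union bound gives

$$1-\tilde G_{k,t}(v)\le\sum_{i\ge0}\theta^iP_i(R_{t+i}>v)\le\sum_{i\ge0}\beta^iP_0(R_{t+i}>v).$$

Thus (8) holds for $\tilde G$, with $\sum_i\beta^iP(R_{t+i}>v)$ on its left side. Inequality (6) is unchanged, and (7) gains a factor $1/(1-\beta)$. This affects only the constant in (10), so Theorem 1 holds.

In the steady state of Proposition 3 we have $\tilde G_k\le G_k$ and $\tilde G_k(w_k)=1$. So $w_k$ remains optimal. ■

**Proof of Proposition 6.** A rational worker's reservation premium is the unique solution of $R=\theta E[\max\{R,W\}\mid\text{type}]$. For $\psi$ as in Lemma A.2, Jensen's inequality gives

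$$\psi(R)\le\theta\psi(R)+E[\psi(\theta W)\mid\text{type}].$$

This implies (6). Searchers are still at least a fraction $\alpha$ of each market, so (7) and the proof of Theorem 1 apply.

Now let $H$ be lognormal with $s^2>4a$. Form markets as in the proof of Theorem 2, with $h=s/2$. By (12), $p_km_k/\pi_k\ge c_1e^{s^2k/4}$ for some $c_1>0$. Let type $k$ have mass $m_k/2$. It draws market $k$ with probability $\lambda_k=(k+2)^{-2}$ and market $k+1$ otherwise. Fill each market up to its share with workers who draw only that market. Define

$$w_{k+1}=\frac{1-\theta\lambda_k}{\theta(1-\lambda_k)}\,w_k.$$

These premia increase strictly, and $w_k\le Cw_0e^{ak}$ because $\sum\lambda_k<\infty$.

Suppose market $k$ offers $w_k$ and the closed market offers zero. Then type $k$ has reservation premium exactly $w_k$, and every offer is accepted. Any lower offer in market $k$ loses at least a fraction $\lambda_km_k/(2\pi_k)$ of applicants. Since $s^2/4>a$, this fraction is at least $w_k/p_k$ for all $k$ when $w_0>0$ is small. The lower offer then earns at most $p(1-w_k/p_k)\le p-w_k$. ■

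## Appendix C: Proof of the result in Section 5

**Proof of Theorem 4.** Put $\ell=\log(1/\varepsilon)$.

*Upper bound.* Apply (7) with $\psi(r)=(r-v)^+$. Anchored markets contribute at most $\varepsilon$ to $E[((W_t-v)^+)^2]$, so

$$\overline E\left[\big((W_t-v)^+\big)^2\right]\le\varepsilon+\frac{2\theta}{\alpha(1-\theta)}\,T(v/\theta).$$

Fix $\delta\in(0,1)$ with $\vartheta=(1+\delta)\theta<1$. Note that

$$\big((w-v)^+\big)^2\ge\delta v\,\big(w-(1+\delta)v\big)^+.$$

Setting $y=(1+\delta)v$, we obtain

$$\varepsilon+T(y)\le\frac Cy\big(\varepsilon+T(y/\vartheta)\big)\quad\text{for }0<y\le1,$$

where $C$ depends only on $\alpha$, $\theta$ and $\delta$. Since $T(1)=0$, iteration gives

$$T(\vartheta^j)\le\varepsilon\,C^j\,\vartheta^{-j(j+1)/2}.$$

Let $a'=\log(1/\vartheta)$ and $j=\lfloor(1-\delta)\sqrt{2\ell/a'}\rfloor$. Then $T(\vartheta^j)\le\exp(-\delta\ell+O(\sqrt\ell))$, uniformly over environments and paths. As $\overline EW_t\le\vartheta^j+T(\vartheta^j)$,

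$$\limsup_{\varepsilon\to0}\frac{\log\Omega(\varepsilon)}{\sqrt\ell}\le-(1-\delta)\sqrt{2a'}.$$

Letting $\delta\to0$ gives the bound $-\sqrt{2a}$.

*Lower bound.* Let $K=\lceil\sqrt{2\ell/a}\,\rceil$. Take a ladder with markets $0,\dots,K$, and set

$$\frac{\pi_{k+1}}{\pi_k}=\theta^{K-k}\quad(k<K),\qquad w_k=\frac\mu6\,\theta^{K-k}.$$

Anchor market $K$ at $w_K$. Its share satisfies $\pi_K\le\theta^{K(K+1)/2}\le\varepsilon$. For $k<K$ we have $f_k=\mu\theta^{K-k}/2=3w_k$, so (4) holds with $p_k=1$.

Start from $R_0=0$. Steps 1, 2 and 4 of the proof of Proposition 4 apply, and the anchor takes the place of Step 3. Offers in every market $k$ therefore converge to $w_k$. The lowest limit is

$$w_0=\frac\mu6\,\theta^K=\exp\left(-\sqrt{2a\ell}+O(1)\right).\quad■$$
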